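# Combining consistent estimators with unknown biases and convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kotlyarova and Zinde-Walsh (2006) obtain optimal weights for combining estimators that have a joint Gaussian limit and consistently estimable biases. For i.i.d. data from a fixed distribution we assume only that each estimator in a countable list is consistent. A single estimator attains, up to a factor $n^{o(1)}$, the best polynomial rate of any linear combination with rational weights. For rates such as $n^\alpha(\log n)^\kappa$, $\alpha>0$, it also attains the best asymptotic mean squared error of these combinations, constant included, outside a set of sample sizes of logarithmic density zero. Neither the factor nor the exceptional set can be made to vanish at a prescribed speed, even for two sample means.

JEL code C14

Key words: combined estimator, unknown smoothness, adaptation, subsampling

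## 1 Introduction

The best bandwidth and kernel for an estimator depend on smoothness that is rarely known; a kink in a density, for instance, changes the order of the bias. Kotlyarova and Zinde-Walsh (2006), KZ below, proposed combining several estimators with weights that minimize an estimate of the asymptotic mean squared error (AMSE). Their main result, Theorem 3, is that these weights have the same limit as the optimal ones. It requires a joint Gaussian limit (their Assumptions 1 and 2) and consistent estimators of all asymptotic biases and variances (their Assumption 3).

Later work also relies on information about the biases. Kotlyarova, Schafgans and Zinde-Walsh (2016, 2021) estimate the leading term of a bias expansion. Lavancier and Rochet (2016) reach the optimal combination given an accurate estimate of the mean squared error matrix. Lepski (1990) and Goldenshluger and Lepski (2008) exploit the structure of a kernel family and lose a logarithmic factor, which is unavoidable for risk bounds that are uniform over smoothness classes (Brown and Low, 1996). Armstrong, Kline and Sun (2025) and Chakraborty and Maity (2026) study the worst-case cost of unknown biases when a benchmark estimator is centered at the parameter.

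We show that for i.i.d. data from a fixed distribution, consistency is enough. The estimators need not have limit laws or moments, their biases need not be ordered, and none need be unbiased.

- Our main result, Theorem 3, gives one estimator that competes with all rational linear combinations of a countable list. It attains their best polynomial rate up to a factor $n^{o(1)}$ at all sample sizes. For rates of the form $n^\alpha L(\log n)$, with $\alpha>0$ and $L$ regularly varying, its actual mean squared error is asymptotically no larger than their best AMSE, outside a set of sample sizes of logarithmic density zero.
- Theorem 4 shows that, without further assumptions, no estimator can sharpen either qualification to a prescribed order. In particular, a logarithmic loss at all sample sizes, as in Lepski's method, is impossible.
- If the Gaussian limit of KZ is retained and the rates have the above form, with convergent ratios, their Assumption 3 is redundant (Theorem 1). A simpler estimator then needs no exceptional set when the limiting moment matrix is nonsingular.

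We know of no earlier result that attains the optimal constant under consistency alone. Like the results of KZ, ours are not uniform in the distribution; Brown, Low and Zhao (1997) discuss the limitations of such statements.

Several ingredients are borrowed. Learning risks and rates from smaller samples is due to Hall (1990) and Bertail, Politis and Romano (1999), and Theorem 1 is a direct use of that idea. Ranked lists of hypotheses appear in Cover (1973), and our exceptional sets arise as in Borel's growth lemma (Hayman, 1964). Reconciling intervals of different widths or confidence levels follows Goldenshluger and Nemirovski (1997) and Devroye et al. (2016). The selection step builds on mistake bounds (Littlestone and Warmuth, 1994), and repeating an online rule on independent batches resembles Bousquet et al. (2021). The final average is the least trimmed squares estimator of Rousseeuw (1984).

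## 2 Estimators and their linear combinations

### 2.1 Notation and assumptions

The observations are i.i.d. from a distribution $P$ that does not change with $n$, and $\beta=\beta(P)\in\mathbb R^k$. An estimator $c$ is a sequence of measurable functions $c(n)$ of $n$ observations. *Copies* of $c(m)$ are computed from disjoint subsamples of size $m$. We are given a finite or countable list of estimators $b_1,b_2,\dots$. A *rational combination* is $a'b=\sum a_jb_j$ with finitely many non-zero rational weights, of either sign, that sum to one.

**Assumption A.** $b_j(n)\to_p\beta$ for every $j$.

A rate is *regular with exponent* $\alpha>0$ if $r_n=n^\alpha L(\log n)$ with $L$ positive and regularly varying. We use only that $\log L(x)=O(\log x)$ and that $L(x')/L(x)\to1$ when $x\to\infty$ and $x'/x\to1$. Define

$$AMSE_r(c)=\sup_{M>0}\ \limsup_{n\to\infty}E\min\{M,\ r_n^2\|c(n)-\beta\|^2\}.$$

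If $r_n(c(n)-\beta)\to_d\zeta$, this equals $E\|\zeta\|^2$, as in KZ. It never exceeds $\limsup r_n^2E\|c(n)-\beta\|^2$.

A set $T$ of integers has *logarithmic density zero* if $\sum_{n\in T,\,n\le N}1/n=o(\log N)$. We write "$u_n\le V+o(1)$ *for almost all* $n$" if $\{n:u_n>V+\delta\}$ has logarithmic density zero for every $\delta>0$.

The next condition is used only for comparison with KZ.

**Assumption B.** For $b_1,\dots,b_J$ there are regular rates $r_j$ with $r_j(n)/r_1(n)\to w_j<\infty$ such that $(r_j(b_j-\beta))_{j\le J}\to_d(\zeta_j)_{j\le J}$, where $0<E\|\zeta_j\|^2<\infty$.

For such rates, Assumptions 1 and 2 of KZ give Assumption B with a Gaussian, possibly degenerate, limit.

### 2.2 The optimal combination under a joint limit

Under Assumption B put $G_{ij}=E\zeta_i'\zeta_j$, $W=\mathrm{diag}(r_j)$ and $D_n=W^{-1}GW^{-1}$. The criterion of KZ is $a'D_na$, minimized subject to $a'\iota=1$, where $\iota$ is a vector of ones. Let

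$$V^*=\min\{\lambda'G\lambda:\ \lambda'w=1\}.$$

If $G$ is nonsingular, the substitution $\lambda_j=a_jr_1/r_j$ gives

$$r_1^2\min_{a'\iota=1}a'D_na\to V^*=(w'G^{-1}w)^{-1}>0.\tag{1}$$

**Theorem 1.** *Let Assumption B hold with a Gaussian limit. There is an estimator $\hat D$, using no knowledge of the rates, with $W(\hat D-D_n)W\to_p0$, which is the convergence required in Assumption 3 of KZ. If $G$ is nonsingular and $\hat a$ minimizes $a'\hat Da$ subject to $a'\iota=1$, then $AMSE_{r_1}(\hat a'b)=V^*$.*

**Proof.** The second moment of a Gaussian scalar is $\mathrm{median}^2+(\mathrm{IQR}/\mathrm{IQR}_0)^2$, where $\mathrm{IQR}_0$ is the standard normal interquartile range. Given $m$ and a center $y$, evaluate this expression on $\lfloor n/m\rfloor$ copies of $\sum a_j(b_j(m)-y)$ and sum over coordinates. Call the result $Q(a)$.

Suppose that $m\to\infty$, $n/m\to\infty$, $r_j(m)(y-\beta)\to_p0$ and $a_j/r_j(m)\to_p\lambda_j$ for all $j$. The empirical law converges weakly in probability to a Gaussian law, whose quartiles are unique. Hence $Q(a)\to_p\lambda'G\lambda$.

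First take $m=\lceil\log n\rceil$ and $y=b_1(n)$. With probability tending to one, the index $\hat\jmath$ minimizing $Q(e_j)$ over the unit vectors $e_j$ has the largest exponent. We may therefore next take $m=\lfloor ne^{-\sqrt{\log n}}\rfloor$ and $y=b_{\hat\jmath}(n)$. Put $s_j=Q(e_j)^{1/2}$ and

$$\hat D_{ij}=\tfrac14\{Q(e_i/s_i+e_j/s_j)-Q(e_i/s_i-e_j/s_j)\}\,(s_is_j)^{\log n/\log m}.$$

The factor preceding the power tends in probability to $G_{ij}/(G_{ii}G_{jj})^{1/2}$, and $r_j(m)s_j\to_pG_{jj}^{1/2}$. Since $\log n/\log m=1+O((\log n)^{-1/2})$, regularity gives $r_j(n)s_j^{\log n/\log m}\to_pG_{jj}^{1/2}$. Thus $W\hat DW\to_pG$.

For nonsingular $G$ it follows that $(\hat a_jr_1/r_j)_j\to_p\lambda^*=V^*G^{-1}w$. So $r_1(\hat a'b-\beta)\to_d\sum\lambda_j^*\zeta_j$, which has second moment $V^*$. ∎

## 3 Combined estimator and its mean squared error

Without Assumption B, the ranking of the estimators at small sample sizes need not persist. We therefore treat increasing sample sizes as rounds of a prediction problem and bound how often the past can mislead.

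### 3.1 Blocks and boxes

Let $t_q=\sum_{u<q}u^6\sim q^7/7$, and let *block* $q$ be $B_q=\{m:2^{t_q}\le m<2^{t_{q+1}}\}$. A union of blocks whose indices have natural density zero has logarithmic density zero. The constructions below concern large $q$ and may be defined arbitrarily otherwise.

A *box* is a product of closed intervals. Medians are taken coordinatewise. We use three elementary facts.

**(F1)** If a random vector lies outside a box with probability at most $\pi$, the median of $2u+1$ independent copies does so with probability at most $(4\pi)^{u+1}$. Indeed, at least $u+1$ copies must lie outside.

**(F2)** Project a point successively on boxes $I_1,\dots,I_U$. If $y\in I_u$ for all $u\ge u_0$, the result is within $\operatorname{diam}I_{u_0}$ of $y$. If $y$ lies in every box, the distance to $y$ does not increase.

**(F3)** For real $\alpha$ and regularly varying $L$, there are $\gamma_q\in q^{-8}\mathbb Z$ with $\gamma_q\to\alpha$ and $m^{\gamma_q}/(m^\alpha L(\log m))\to1$ uniformly on $B_{q-1}\cup B_q$.

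For (F3), fix $m_0\in B_q$ and round $\alpha+\log L(\log m_0)/\log m_0$ to the grid. Then use $\log m=O(q^7)$, $\log m/\log m_0=1+O(1/q)$ and $\log L(\log m_0)=O(\log q)$.

### 3.2 Locating the parameter

The first lemma is deterministic. It turns sequences with a common limit into a pilot value and a safety box.

**Lemma 1.** *There are rules giving a point $y(t)$ from $\{x_j(s):j\ge1,\ s\le t\}$ and a box $\mathcal N_q$ from $\{x_j(s):j\ge1,\ s\le t_q\}$ with the following property. Suppose that $x_j(t)\to\beta$ for every $j$, and that for some $j$ and $\alpha>0$ we have $\|x_j(t)-\beta\|\le2^{-\alpha t+\sqrt t}$ for large $t$. Then:*

*(i) for $q$ in a set of natural density one, $\|y(t)-\beta\|\le2^{-\alpha t+6\sqrt t}$ whenever $t_q\le t<t_{q+1}$;*

*(ii) $\sup_{z\in\mathcal N_q}\|z-\beta\|\le2^{-\alpha t_q+o(t_q)}$ as $q\to\infty$;*

*(iii) for $q$ in a set of natural density one, $\operatorname{dist}(\beta,\mathcal N_q)\le2^{-\alpha t_{q+3}}$.*

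**Proof.** *The pilot.* Let $z_1,z_2,\dots$ list the sequences $x_j$, each infinitely often. Let $A_i(t)$ be the largest $A\le i$ such that

$$\|z_i(s+1)-z_i(s)\|\le2^{-As+2\sqrt s}\quad\text{for all }i\le s<t.$$

It is non-increasing in $t$. Suppressing $i$, write $A_q=A_i(t_q)$, $A_\infty=\lim A_q$, $\nu=\lceil\sqrt q\rceil$ and $\mu_q=2A_q-A_{q-\nu}$.

For $t_q\le t<t_{q+1}$, call $i\le q$ *active* if $A_q\ge1/i$. Its box is the cube with center $z_i(t)$ and half-width $2^{-\mu_qt+4\sqrt t}$. Obtain $y(t)$ by projecting $0$ on the active boxes in decreasing order of $i$.

If $A_\infty<1/i$, then $i$ is eventually inactive. Otherwise put $\tau_q=t_{q+1}^{-1/2}$. We claim that the following hold on a set of $q$ of density one:

$$A_q-A_{q+2}\le A_{q-\nu}-A_q+\tau_q,\tag{2}$$
$$A_q-A_{q+h}\le hA_\infty/(2q)\quad\text{for all }h\ge1,\tag{3}$$
$$A_{q-\nu}-A_q\le A_q-A_\infty+\tau_q.\tag{4}$$

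It suffices to show that each fails $o(Q)$ times in $[Q,2Q)$. Put $\tau=\tau_{2Q}$ and $g_q=A_q-A_\infty\in[0,i]$.

For (2), cut the range into runs of $\lceil\sqrt Q\rceil$ indices. In a run starting at $p$ we have $A_{q-\nu}\ge A_p$, so failure at $q$ gives

$$A_p-A_{q+2}+\tau>2(A_p-A_q+\tau).$$

The quantity $A_p-A_q+\tau$ is non-decreasing in $q$ and lies in $[\tau,i+\tau]$. Each run therefore has $O(\log Q)$ failures of each parity.

For (3), take the first failing $q$ with a corresponding $h$, then the first failing index not below $q+h$, and so on. The disjoint intervals $[q,q+h)$ cover all failures, and each has $h<4Q(A_q-A_{q+h})/A_\infty$. Their total length is at most $4Qg_Q/A_\infty=o(Q)$.

For (4), failure gives $g_{q-\nu'}+\tau>2(g_q+\tau)$ with $\nu'=\lceil\sqrt{2Q}\rceil$. Each residue class modulo $\nu'$ thus has $O(\log Q)$ failures. The claim follows.

Let (2) and (3) hold and $t_q\le t<t_{q+1}$. Then

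$$A_i(s+1)\,s\ge(\mu_q-\tau_q)t+A_\infty(s-t)/2\quad\text{for all }s\ge t.\tag{5}$$

To see this, note that $A_i(s+1)s\ge A_i(s+1)t+A_\infty(s-t)$. For $s<t_{q+2}$, (2) gives $A_i(s+1)\ge\mu_q-\tau_q$. For $t_{q+h-1}\le s<t_{q+h}$ with $h\ge3$, we have $s-t\ge(h-2)(q+1)^6\ge ht/q$, because $t\le(q+1)^7/7$. Then (3) gives $A_i(s+1)t\ge A_qt-A_\infty(s-t)/2$, and $A_q\ge\mu_q$.

Sum the increments of $z_i$ from $t$ onwards, using (5), $\tau_qt\le\sqrt t$ and $\sqrt s\le\sqrt t+\sqrt{s-t}$. This gives $\|z_i(t)-\beta\|\le C\,2^{-\mu_qt+3\sqrt t}$ with $C$ independent of $t$. So box $i$ contains $\beta$ when $q$ is large.

By hypothesis some $i$ has $A_\infty\ge\alpha\ge1/i$. For this $i$, (4) gives $\mu_q\ge\alpha-\tau_q$, so its box has half-width at most $2^{-\alpha t+5\sqrt t}$. For $q$ in a set of density one, all active boxes with index at most $i$ contain $\beta$. Now (F2) proves (i).

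*The safety box.* List all pairs $(j,a)$ with $a$ a positive rational, each infinitely often. For the $l$-th pair, let $I_{l,q}$ be the cube with center $x_j(t_q)$ and half-width $2^{1-at_q}/(1-2^{-a})$. Call $l\le\log q$ *enforced* at $q$ if both of the following hold:

- (E1) $\|x_j(s+1)-x_j(s)\|\le2^{-as}$ for all $l\le s<t_q$;
- (E2) $y(t_{p+4})\notin I_{l,p}$ for at most $2^{-l}q$ indices $2\le p\le q-4$.

Let $\mathcal N_q$ be the image of $[-q,q]^k$ under projection on the enforced boxes in decreasing order of $l$. It is a box.

Call $l$ *sound* if (E1) holds for every $q$. An unsound $l$ is enforced only finitely often. For sound $l$ we have $\|x_j(t)-\beta\|\le2^{-at}/(1-2^{-a})$ for $t\ge l$. Hence $I_{l,p}$ contains the ball of radius $2^{-at_p}$ around $\beta$ for large $p$. By (i), applied with $a$ in place of $\alpha$, $y(t_{p+4})\in I_{l,p}$ for a set of $p$ of density one. So a sound $l$ is enforced for all large $q$. Every rational $a\in(0,\alpha)$ occurs in a sound pair, and (F2) proves (ii).

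Say that $l$ *disputes* $q$ if it is enforced at $q$ and $y(t_{q+4})\notin I_{l,q}$. We have just seen that each fixed $l$ disputes a set of density zero. By (E2), any $l$ disputes at most $2^{-l}Q+O(1)$ indices $q\le Q$, uniformly in $l$. Summing over $l_0<l\le\log Q$ and letting $l_0\to\infty$ shows that the disputed indices have density zero.

If $q$ is large and undisputed, and the bound in (i) holds at $q+4$, then $y(t_{q+4})$ lies in $[-q,q]^k$ and in every enforced box. It therefore lies in $\mathcal N_q$, and it is within $2^{-\alpha t_{q+3}}$ of $\beta$. This proves (iii). ∎

### 3.3 Clipping and selection

Let $\mathcal C_q$ be a finite non-empty set of estimators with $\log|\mathcal C_q|=O(\sqrt q)$. Put

$$\psi(\phi,\gamma)=4k\phi\sum_{u\ge1}(4u+6)^\gamma(4/\phi)^{u+1},\qquad\phi\ge8.$$

This is increasing in $\gamma$ and tends to zero as $\phi\to\infty$.

A *candidate* is a triple $\theta=(c,\phi,g)$ with $c\in\mathcal C_q$, $\phi\in\{8,\dots,q\}$ and $g\in\{1,\dots,q^9\}$, such that $\psi_\theta=\psi(\phi,g/q^8)\le1/2$. It represents the claim that a clipped version of $c$ has mean squared error at most $\rho_g(m)=m^{-g/q^8}$. Let $\Theta_q$ be the set of candidates.

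For $m\in B_q$ and $0\le u\le U=q^9$, put $m_u=\lfloor m/(2u+1)\rfloor$. These sizes lie in $B_{q-1}\cup B_q$. For $u\ge1$, box $u$ is the cube with half-width $(\phi\rho_g(m_u))^{1/2}$ centered at the median of $2u+1$ copies of $c(m_u)$, taken from the same $m$ observations as $c(m)$. The clipped estimator $c_\theta(m)$ is $c(m)$ projected successively on boxes $1,\dots,U$ and then on $[-m,m]^k$. For non-random $y$ let

$$\ell_\theta(m,y)=\max_{0\le u\le U}E\min\{\phi^2,\ \|c(m_u)-y\|^2/\rho_g(m_u)\}.\tag{6}$$

**Lemma 2.** *For large $q$ and all $\theta\in\Theta_q$, $m\in B_q$ and $y\in[-m,m]^k$ with $\ell_\theta(m,y)\le1$,*

$$E\|c_\theta(m)-y\|^2\le\{\ell_\theta(m,y)+\psi_\theta+1/q\}\,\rho_g(m).$$

**Proof.** Write $\gamma=g/q^8$ and $\rho=\rho_g(m)$. By Markov's inequality and (F1), box $u$ misses $y$ with probability at most $(4/\phi)^{u+1}$. Its squared diameter is at most $4k\phi(4u+2)^\gamma\rho$. The first term of $\psi_\theta\le1/2$ gives $\phi\ge128k\,10^\gamma$, so the squared diameter of box 1 is at most $\phi^2\rho$.

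Apply (F2) in three cases.

- If no box misses $y$, the squared error is at most $\min\{\|c(m)-y\|^2,\phi^2\rho\}$. This contributes at most $\ell_\theta(m,y)\rho$.
- If the last box to miss is $u<U$, the squared error is at most $4k\phi(4u+6)^\gamma\rho$. These cases together contribute at most $\psi_\theta\rho$.
- If box $U$ misses, the contribution is at most $4km^22^{-U}$. This is below $\rho/q$, because $m^{2+\gamma}=2^{O(q^8)}$. ∎

The next lemma bounds the mistakes of a selection rule that does not know what level of performance is attainable.

**Lemma 3.** *In each of $H^2$ rounds, every $\theta$ in a set of $K$ elements receives a score $s_i(\theta)\in\{0,\dots,S\}$. There is a rule giving non-empty sets $\Theta^{(i)}$, based only on the rounds before $i$, such that for every integer $0\le v\le\max_\theta\min_is_i(\theta)$,*

$$\sum_{i=1}^{H^2}\frac{|\{\theta\in\Theta^{(i)}:s_i(\theta)<v\}|}{|\Theta^{(i)}|}\le H(3+\log_2S)(2+\log K).$$

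**Proof.** Let $\bar s_i(\theta)=\min_{l<i}s_l(\theta)$, with $\bar s_1(\theta)=S$, and let $\bar s_i=\max_\theta\bar s_i(\theta)$. Then $\bar s_i$ is non-increasing and at least $v$. Divide the rounds into $H$ periods of length $H$. In a period starting at round $p$, let $\Delta_i$ be the smallest element of $\{0,1,2,4,\dots\}$ that is at least $\bar s_p-\bar s_i$. Set

$$\Theta^{(i)}=\{\theta:\bar s_i(\theta)\ge\bar s_p-\Delta_i\}.$$

This set is non-empty.

Suppose that $\bar s_p-\Delta_i<v$ at some round of a period. Then $\Delta_i\ge1$, so $0\le\bar s_p-v<\Delta_i<2(\bar s_p-\bar s_i)$. It follows that $\bar s_i-v<(\bar s_p-v)/2$. The non-negative integer $\bar s_i-v$ can be more than halved at most $1+\log_2S$ times. Such periods therefore contribute at most $H(1+\log_2S)$.

In any other period, $\Delta_i$ is non-decreasing and takes at most $3+\log_2S$ values. While it is constant the sets $\Theta^{(i)}$ decrease, and an element scoring below $v$ leaves. These rounds contribute at most $1+1/2+\dots+1/K\le1+\log K$ for each value of $\Delta_i$. Adding the contributions gives the bound. ∎

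### 3.4 The estimator

The inputs are the sets $\mathcal C_q$ and a countable list of *reference* estimators $c_1,c_2,\dots$. In block $q$ write $d=q^4$, so that $t_{q+1}-t_q=q^2d$.

*Pilot.* Let $x_j(t)$ be the median of $2t+1$ copies of $c_j(2^t)$, using the same subsamples for all $j$. Lemma 1 gives $y(t)$, which needs $O(t2^t)$ observations, and $\mathcal N_q$. In block $q$, let $\hat y(t)$ be the median of $2q^8+1$ independent copies of $y(t)$. Let $\hat{\mathcal N}$ be the box whose endpoints are the medians of the endpoints of $2q^8+1$ independent copies of $\mathcal N_{q-1}$.

*Test at $m\in B_q$.* Compute $\hat y=\hat y(\lfloor\log_2m\rfloor+\lfloor d/2\rfloor)$ and project it on $[-m,m]^k$. With $y=\hat y$, estimate each expectation in (6) by an average over $q^7$ fresh subsamples, shared by all candidates. The score of $\theta=(c,\phi,g)$ is $g$ if all its averages are at most $1-\psi_\theta-2/q$, and zero otherwise.

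*Draw at $m\in B_q$.* Let $i\in\{1,\dots,q^2\}$ satisfy $t_q+(i-1)d\le\log_2m<t_q+id$. For $l=1,\dots,i-1$, run independent tests at the sizes $\lfloor m2^{-(i-l)d}\rfloor$, and treat test $l$ as round $l$ of Lemma 3, with $H=q$ and $S=q^9$. Draw a candidate uniformly from $\Theta^{(i)}$.

*Combination.* Given $n$ observations, put $m=n-\lfloor n/\log n\rfloor$ and let $m\in B_q$.

1. From the last $n-m$ observations, compute $\hat{\mathcal N}$ and $R=q^8$ independent draws $\theta_1,\dots,\theta_R$ at $m$.
2. From the first $m$ observations, compute $z_i=c_{\theta_i}(m)$ for $i\le R$.
3. Among all subsets of $R'=R-\lfloor2Rq^{-1/4}\rfloor$ of these points, take one with the smallest mean squared distance to its own mean. Call that mean $\bar z$.
4. Project $\bar z$ on $\hat{\mathcal N}$ and then on $[-n,n]^k$. The result is $b_{comb}(n)$.

Step 1 uses at most $q^{O(1)}m2^{-d/2}=o(n/\log n)$ observations, so it is feasible for large $n$.

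**Theorem 2.** *Suppose that every reference estimator is consistent and that one of them has error $O_p(n^{-\alpha}(\log n)^\kappa)$ for some $\alpha>0$ and $\kappa$.*

*(a) $E\|b_{comb}(n)-\beta\|^2\le n^{-2\alpha+o(1)}$ as $n\to\infty$.*

*(b) Let $r$ be regular with exponent $\alpha$, and suppose that some $c_q^*\in\mathcal C_q$ satisfy*

$$\sup_{M>0}\ \limsup_{q\to\infty}\ \max_{m\in B_{q-1}\cup B_q}E\min\{M,\ r_m^2\|c_q^*(m)-\beta\|^2\}\le V<\infty.\tag{7}$$

*Then $r_n^2E\|b_{comb}(n)-\beta\|^2\le V+o(1)$ for almost all $n$.*

**Proof.** By (F1) and the Borel–Cantelli lemma, the hypotheses of Lemma 1 hold almost surely. Since $\log n$ is of order $q^7$ and $b_{comb}(n)\in[-n,n]^k$, events of probability $O(\exp(-q^{7.5}))$ contribute less than any negative power of $n$ to the mean squared error. We call such events negligible.

(a) Fix $\epsilon>0$. By Lemma 1(ii), with probability tending to one all of $\mathcal N_{q-1}$ lies within $2^{-(\alpha-\epsilon)t_{q-1}}$ of $\beta$. By the argument of (F1), all of $\hat{\mathcal N}$ lies within $\sqrt k$ times this distance, outside a negligible event. As $t_{q-1}/\log_2n\to1$, (a) follows.

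(b) *Step 1: accuracy of the pilot.* By dominated convergence, the probabilities that the bounds in Lemma 1(i) and (iii) fail at $q$ have Cesàro mean tending to zero. So there is a non-random set $\mathcal Q$ of natural density one such that, for $q\in\mathcal Q$, each of the following has probability at least $7/8$: the bound (i) at $q$, the bound (i) at $q+1$, and the bound (iii) at $q-1$.

From now on $q\in\mathcal Q$ is large. By the argument of (F1), outside negligible events,

$$\|\hat y-\beta\|\le m^{-\alpha}2^{-\alpha q^4/2+O(q^{7/2})}\tag{8}$$

in a test at any given $m\in B_q$, and

$$\operatorname{dist}(\beta,\hat{\mathcal N})\le\sqrt k\,2^{-\alpha t_{q+2}}=o(1/r_n).\tag{9}$$

*Step 2: the tests.* Fix $\delta>0$ and put $V'=V+\delta$. By (F3) choose $v=v_q\in\{1,\dots,q^9\}$ with $r_m^2\rho_v(m)\to V'$ uniformly on $B_{q-1}\cup B_q$. Choose a fixed integer $\phi\ge8$ with $\psi(\phi,2\alpha+1)<\min\{1/2,\delta/V'\}$. Then $\theta^*=(c_q^*,\phi,v)\in\Theta_q$, and (7) gives $\ell_{\theta^*}(m,\beta)\le V/V'+o(1)$ uniformly on $B_q$.

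The terms averaged in a test lie in $[0,q^2]$. Conditionally on $\hat y$, Hoeffding's inequality bounds the probability that a given average deviates from its expectation by more than $1/q$ by $2e^{-2q}$. There are $e^{O(\sqrt q)}$ averages. Hence, with probability at least $1-e^{-q}$, all deviations are at most $1/q$ and (8) holds. Call the test *accurate* in that case. Note that (8) implies $\|\hat y-\beta\|\le\rho_v(m)^{1/2}/q$.

Call $\theta$ *good at* $m$ if

$$E\|c_\theta(m)-\beta\|^2\le(1+1/q)^2\rho_v(m).$$

This is a non-random property. An accurate test has two consequences.

- The candidate $\theta^*$ scores $v$. Indeed, $z\mapsto\min\{\phi^2,\|z\|^2\}$ is $2\phi$-Lipschitz and $\rho_v(m_u)\ge\rho_v(m)$. So $\ell_{\theta^*}(m,\hat y)\le V/V'+o(1)<1-\psi_{\theta^*}-3/q$.
- Any $\theta=(c,\phi',g)$ scoring at least $v$ is good at $m$. Indeed, $g\ge v$ and $\ell_\theta(m,\hat y)\le1-\psi_\theta-1/q$. Lemma 2 bounds the mean squared distance of $c_\theta(m)$ from the realized value of $\hat y$ by $\rho_g(m)\le\rho_v(m)$. Minkowski's inequality completes the argument.

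*Step 3: the draws.* Let $p(m)$ be the probability that a draw at $m$ is not good at $m$. For $x\in[0,d)$ consider the sizes

$$m^{(l)}=\lfloor2^{t_q+(l-1)d+x}\rfloor,\qquad l=1,\dots,q^2.$$

Because $2^d$ is an integer, a draw at $m^{(i)}$ uses tests at exactly $m^{(1)},\dots,m^{(i-1)}$. Imagine running independent tests at all $q^2$ sizes. When all of them are accurate, Step 2 and Lemma 3 apply, with $\log K=O(\sqrt q)$. Taking expectations,

$$\sum_{l=1}^{q^2}p(m^{(l)})\le O(q^{3/2}\log q)+q^4e^{-q}.$$

Integrating over $x$ gives $\sum_{m\in B_q}p(m)/m=O(q^{11/2}\log q)$. Hence the sizes $m\in B_q$ with $p(m)>q^{-1/4}$ have $\sum1/m=O(q^{23/4}\log q)=o(q^6)$.

These sizes, together with the blocks outside $\mathcal Q$, form a set of logarithmic density zero. So do the corresponding $n$, since $m/n\to1$ and the map $n\mapsto m$ is eventually at most two-to-one. Consider any other large $n$.

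*Step 4: the average.* By Hoeffding's inequality, at least $R'$ of the $R$ draws are good, outside an event of probability at most $\exp(-2q^{7.5})$. Let $I'$ index the first $R'$ good draws, and let $I$ be the subset that defines $\bar z$. Write $\sigma_I^2$ and $\sigma_{I'}^2$ for their mean squared distances to their own means, so that $\sigma_I\le\sigma_{I'}$.

The intersection $I\cap I'$ makes up a fraction at least $1-\eta$ of each set, where $\eta=(R-R')/R'\to0$. By the decomposition of variance, the mean of such a subset is within $\sigma\sqrt{\eta/(1-\eta)}$ of the mean of a set with dispersion $\sigma^2$. Therefore

$$\|\bar z-\bar z_{I'}\|\le2\sigma_{I'}\sqrt{\eta/(1-\eta)},$$

where $\bar z_{I'}$ is the mean over $I'$. Both $\sigma_{I'}^2$ and $\|\bar z_{I'}-\beta\|^2$ are at most the average of $\|z_i-\beta\|^2$ over $I'$. Hence

$$\|\bar z-\beta\|^2\le(1+o(1))\frac1{R'}\sum_{i\in I'}\|z_i-\beta\|^2,$$

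with a non-random $o(1)$. The draws are independent of the first $m$ observations. Conditionally on the draws, the right side has expectation at most $(1+o(1))\rho_v(m)=(V'+o(1))/r_n^2$.

The final projections add at most $\operatorname{dist}(\beta,\hat{\mathcal N})$ to the error, which is $o(1/r_n)$ by (9). Since $\delta$ was arbitrary, (b) follows. ∎

We can now state the extension of the main theorem of KZ.

**Theorem 3.** *For any finite or countable list $b_1,b_2,\dots$ there is an estimator $b_{comb}$, depending only on the list, with the following properties under every $P$ that satisfies Assumption A.*

*(a) If some rational combination has error $O_p(n^{-\alpha})$, $\alpha>0$, then as $n\to\infty$ through all integers,*

$$E\|b_{comb}(n)-\beta\|^2\le n^{-2\alpha+o(1)}.$$

*(b) For every regular rate $r$, with the infimum taken over all rational combinations,*

$$r_n^2E\|b_{comb}(n)-\beta\|^2\le\inf_aAMSE_r(a'b)+o(1)\quad\text{for almost all }n.$$

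*(c) If some $J$ members of the list satisfy Assumption B, then $r_1(n)^2E\|b_{comb}(n)-\beta\|^2\le V^*+o(1)$ for almost all $n$. If also $G$ is nonsingular, then*

$$\frac{E\|b_{comb}(n)-\beta\|^2}{\min_{a'\iota=1}a'D_na}\le1+o(1)\quad\text{for almost all }n.$$

**Proof.** Take the rational combinations as reference estimators. All of them are consistent. Let $\mathcal C_q$ contain the first $q$ of them and all estimators

$$\frac{\sum_{j\le\log q}\sigma_jm^{\gamma_j}b_j(m)}{\sum_{j\le\log q}\sigma_jm^{\gamma_j}},\qquad\sigma_j\in\{-1,0,1\},\quad\gamma_j\in q^{-8}\mathbb Z\cap[-q,q].$$

Use $b_1(m)$ when the denominator vanishes. Then $\log|\mathcal C_q|=O((\log q)^2)$.

Part (a) is Theorem 2(a). For (b), a combination with finite $AMSE_r$ has error $O_p(1/r_n)$ and belongs to $\mathcal C_q$ for large $q$. Apply Theorem 2(b) to combinations that approach the infimum.

For (c), label the $J$ estimators $1,\dots,J$ and let $\lambda$ attain $V^*$. By (F3), choose $c_q^*\in\mathcal C_q$ with $\sigma_jm^{\gamma_j}=(1+o(1))\lambda_jr_j(m)$ uniformly on $B_{q-1}\cup B_q$ for these estimators, and with zero weight on the others. Since $\lambda'w=1$,

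$$r_1(m)(c_q^*(m)-\beta)\to_d\sum\lambda_j\zeta_j$$

along every sequence $m\in B_{q-1}\cup B_q$. So (7) holds with $V=V^*$, and the fastest estimator serves as the reference required by Theorem 2. The last claim follows from (1). ∎

**Remarks.** The left sides are actual mean squared errors, although the estimators being combined may have no moments. Clipping makes this possible; $b_{comb}$ is a projected average of clipped linear combinations.

The benchmark in (c) allows real weights that vary with $n$, including vanishing weights on slower estimators that offset the bias of faster ones. If a combination cancels the limiting errors altogether, then $V^*=0$ and (c) gives mean squared error $o(r_1^{-2})$ for almost all $n$. This is the situation of Theorem 2(b) of KZ. We do not claim the further gain in rate that exact cancellation by irrational weights might give.

**Example (unknown bandwidth rate).** Let $b(n,K_j,h)$ be estimators, not necessarily linear, indexed by countably many kernels and by all bandwidths $h\le1$. Suppose that for a known $\gamma_0\le1$ and unknown $\gamma_j\in(0,\gamma_0)$,

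$$(nh_n)^{1/2}(b(n,K_j,h_n)-\beta)=O_p(1)\quad\text{whenever }n^{-\gamma_0}\le h_n\le n^{-\gamma_j}.\tag{10}$$

For a univariate density at a point of local smoothness $s>0$, and a bounded compactly supported kernel of order $s_j$, this holds with $\gamma_0=1$ and $\gamma_j=1/(2\min(s,s_j)+1)$.

Let $\gamma$ be any of the $\gamma_j$, and put $r_n=n^{(1-\gamma)/2}$. Take finitely many of the kernels and constants $\kappa_l>0$. Suppose that the errors multiplied by $r_n$ converge jointly to a square-integrable $(\zeta_l)$ for all bandwidths $h_{nl}\sim\kappa_ln^{-\gamma}$. Then one estimator, which uses none of these choices, satisfies

$$r_n^2E\|b_{comb}(n)-\beta\|^2\le\min_{a'\iota=1}E\Big\|\sum a_l\zeta_l\Big\|^2+o(1)\quad\text{for almost all }n.$$

To prove this, put $u=\lceil\log n\rceil$ and $m=\lfloor n/(2u+1)\rfloor$. For each $h=2^im^{-\gamma_0}\le1$, $i\ge0$, form the cube of half-width $(mh)^{-1/2}\log m$ around the median of $2u+1$ copies of $b(m,K_j,h)$. Let $c_j(n)$ be the result of projecting $0$ on these cubes in decreasing order of $h$.

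By (10), (F1) and a union bound, all cubes with $h\le m^{-\gamma_j}$ contain $\beta$ with probability tending to one. By (F2), $c_j$ has error $O_p(n^{-(1-\gamma_j)/2}(\log n)^2)$, so the $c_j$ can serve as reference estimators.

Let $\mathcal C_q$ consist of the combinations of at most $\log q$ estimators $b(m,K_j,m^{-\gamma'})$, with $j\le q$ and $\gamma'\in q^{-8}\mathbb Z\cap[0,1]$, whose weights are among the first $q$ rational weight vectors. By (F3), (7) holds with $V=E\|\sum a_l\zeta_l\|^2$ for every rational $a$. Theorem 2(b) and continuity in $a$ give the claim.

## 4 Limits on performance

Theorem 3 gives no speed for the $o(1)$ in the exponent in (a), or for the density of the exceptional set in (b). None is available. Let the observations be pairs $(Y,Z)$ with a common finite mean $\beta$, and let $b_1$ and $b_2$ be the two sample means. Assumption A then holds.

**Theorem 4.** *Let $\epsilon_n>0$ tend to zero, and let $b$ be any estimator, possibly randomized. There are such a distribution $P$ and an $\alpha\in[1/4,1/3]$ for which one of the sample means has error $o_p(n^{-\alpha})$, while the set*

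$$T=\{n:P(|b(n)-\beta|\ge n^{-\alpha+\epsilon_n})\ge1/3\}$$

*satisfies $\sum_{n\in T,\,n\le N}1/n\ge\epsilon_N\log N$ for infinitely many $N$.*

**Proof.** We choose integers $N_i$ and digits $\omega_i\in\{0,1\}$ inductively. Put $N_0=1$ and

$$\eta_i=4^{-i}/8,\qquad a_i=\tfrac14+2\sum_{j<i}\omega_j\eta_j+\eta_i,\qquad\delta_i=N_i^{-a_i}.$$

Then $a_i+\eta_i\le1/3$. Take $N_i$ so large that $\delta_i\le1/(4N_{i-1})$, $N_i^{\eta_i}\ge e^{8i}$, and $\epsilon_n\le\eta_i/8$ for all $n\ge N_i^{1-\eta_i}$.

Let $F_i$ and $H_i$ be independent Bernoulli variables with means $\delta_i$ and $1/N_i$. Define $P$ by

$$Y=\sum_i(1-\omega_i)\delta_iN_iH_i,\qquad Z=\sum_iF_i-\sum_i\omega_i\delta_iN_iH_i.$$

Both variables are integrable with mean $\beta=\sum(1-\omega_i)\delta_i$. Also $\sum_{j>i}\delta_j\le1/(3N_i)\le\delta_i/4$.

To choose $\omega_i$, let $P_i$ be the law obtained by keeping only $F_1,\dots,F_i$ and $H_1,\dots,H_{i-1}$. It does not depend on $\omega_i$ or on later choices. Put $\beta_i=\sum_{j<i}(1-\omega_j)\delta_j$.

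Give weight $1/n$ to each integer $n\in[N_i^{1-\eta_i},N_i/12]$. The total weight is at least $(\eta_i/2)\log N_i$. Set $\omega_i=1$ if the $n$ with

$$P_i(b(n)\ge\beta_i+\delta_i/2)\ge1/2$$

carry at least half of this weight, and set $\omega_i=0$ otherwise. In the first case $\beta\le\beta_i+\delta_i/4$; in the second, $\beta\ge\beta_i+\delta_i$.

For $n\le N_i/12$, the total variation distance between samples from $P$ and from $P_i$ is at most $n(1/N_i+2\sum_{j>i}\delta_j)\le1/6$. In either case, therefore,

$$P(|b(n)-\beta|\ge\delta_i/4)\ge1/3$$

on a part of the window with weight at least $(\eta_i/4)\log N_i\ge\epsilon_{N_i}\log N_i$.

If $\alpha\ge a_i+\eta_i$, every $n$ in the window satisfies

$$n^{-\alpha+\epsilon_n}\le N_i^{-(a_i+7\eta_i/8)(1-\eta_i)}\le\delta_iN_i^{-\eta_i/2}\le\delta_i/4.$$

It remains to find an $\alpha$ with $\alpha\ge a_i+\eta_i$ for infinitely many $i$, for which one sample mean has error $o_p(n^{-\alpha})$.

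If only finitely many $\omega_i$ equal one, then $Z$ has finite variance and $\alpha=1/3$ will do.

Otherwise take $\alpha=1/4+2\sum\omega_j\eta_j$. Then $\alpha\ge a_i+\eta_i$ when $\omega_i=1$. When $\omega_i=0$ we have $\alpha\le a_i-\eta_i/3$, so $\delta_iN_i^\alpha\le e^{-8i/3}$. Bounding each component of the mean of $Y$ in $L^1$ or in $L^2$ gives

$$n^\alpha E|b_1(n)-\beta|\le\sum_{i:\,\omega_i=0}\delta_iN_i^\alpha\,(n/N_i)^\alpha\min\{2,(N_i/n)^{1/2}\}.$$

Since $\alpha<1/2$, the $i$-th term is at most $2e^{-8i/3}$ and tends to zero as $n\to\infty$. The sum therefore tends to zero. ∎

In this example $AMSE_r=0$ for one of the sample means at the rate $r_n=n^\alpha$, whereas $r_n^2E|b(n)-\beta|^2\ge n^{2\epsilon_n}/3$ on $T$. Thus the factor $n^{o(1)}$ in Theorem 3(a) and the bound $o(\log N)$ on the exceptional set in Theorem 3(b) are both best possible.

The estimator of Section 3 shows what can be attained, but its constants make it unsuitable for samples of ordinary size. We report no simulations and make no claim about its finite-sample performance.
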